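# Fixed and evolving rule bases for adaptive fuzzy control without persistent excitation: an exponential separation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a Takagi–Sugeno (TS) approximator must be in order to be adapted robustly without persistent excitation. We consider all deterministic laws that form a model from past data. Along every premise sequence, the ultimate estimation error must be at most $\Gamma\delta+\varepsilon$, with $\delta$ the unknown ultimate disturbance level.

With $d$ premise variables and a given gain $\Gamma$, a fixed triangular or uniform Gaussian grid needs on the order of $\varepsilon^{-d}$ rules, whatever the adaptation law, even if the unknown function is affine. The local recursive least squares (RLS) law of Campos and Quadros attains this rate on triangular grids. For affine functions and $\Gamma\ge4(d+1)$, an evolving rule base needs only on the order of $\log(1/\varepsilon)$ consequent parameters, and this is optimal.

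The evolving law is recursive and local, and it recovers from any change with a bounded number of exceptional steps. For estimators that are linear in the measurements, the least number of parameters is found exactly for every convex symmetric class of continuous functions. For matched nonlinearities, the evolving law is combined with gains computed offline from Linear Matrix Inequalities (LMIs).

**Highlights**

- On standard fixed grids, no law with a finite ultimate noise gain for all premise sequences is better than first-order accurate.
- For TS functions with $r$ triangular rules and $\Gamma\ge4\cdot3^d$, the optimal evolving model has size proportional to $r(1+\log(1/\varepsilon)/\log\Gamma)$.

## 1. Introduction

Adaptive controllers often replace an unknown nonlinearity by a fuzzy model whose consequents are estimated online. The size of this model is usually chosen from approximation theory. A triangular grid with spacing $\Delta$, for example, reproduces affine functions exactly and smooth functions with error $O(\Delta^2)$. Whether an adaptation law can deliver this accuracy is a separate question, since the closed loop seldom excites the model persistently.

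Without excitation, small disturbances can produce recurring bursts [2]. Tsakalis [3, 4] gave a general bursting scenario and derived lower bounds on the ultimate error of a wide class of algorithms. The usual remedies each need extra information or give a different guarantee. Dead zones [5] need a disturbance bound. This bound can be estimated when it holds over the whole history [6], which does not allow old data to be forgotten. Gradient laws bound the energy of the error [7], but not its ultimate peaks. Modified forgetting schemes [8] prevent covariance wind-up, but the general robustness theorem for this family [9] assumes persistent excitation.

Campos and Quadros [1] recently proposed a local RLS law, in which each rule averages the measurements received while it is active. It needs neither excitation nor a disturbance bound, but it is biased even when the fuzzy model can represent the nonlinearity exactly. They describe this as an exchange of precision for robustness. As a next step they suggest evolving TS models [10] with gains designed offline, noting that existing LMI-based evolving controllers [11] often solve LMIs online. Two questions follow: is the loss of precision avoidable, and can an evolving structure do something that no better update of the consequents can?

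The contributions of this paper answer both:

- For fixed piecewise polynomial rule bases and uniform Gaussian grids, the loss is unavoidable under any law that meets the requirement in Definition 1. Local RLS has the optimal rate (Theorem 1).
- Under a mild richness assumption on the unknown function, evolving models need at least logarithmically many parameters. No finite-dimensional elementary predictor has an ultimate error that vanishes with the disturbance (Theorem 2).
- For linear estimators on convex symmetric classes, the trade-off among model size, precision and noise gain is determined exactly (Theorem 3).
- For gains above a dimensional constant, a local evolving law matches the logarithmic bound for affine and TS functions. It is within a logarithmic factor of optimal for smooth functions (Theorems 4 and 5).
- For matched nonlinearities, this law works with the offline LMIs of [1]. The lower bounds carry over to the tracking of arbitrary commands (Theorem 6).

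The first lower bound turns the scenario of [3, 4] into a statement about all laws. Its stopping argument resembles the locking sequences of inductive inference [12]. The quantity in Theorem 3 is a variant of the eluder dimension [13]. The evolving law uses the exchange step of barycentric spanners [14], on stored samples similar to the history stacks of concurrent learning [15]. Keeping summaries of different ages, and selecting samples in reverse time, are ideas from sliding-window algorithms [16]; see also the online $\ell_\infty$ coresets of [17]. Those works compress a data matrix, whereas the problem here is the size of a predictor.

**Notation:** $Z=[0,1]^d$, and $\boldsymbol\iota_i$ is the $i$th unit vector. For vectors, $\|\cdot\|$ is the Euclidean norm. For functions, $\|f\|=\sup_Z|f|$. We write $[t]_+=\max\{t,0\}$, and a maximum over an empty set is zero. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors, and $*$ denotes a block determined by symmetry.

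## 2. Problem statement

Consider the system

$$
\boldsymbol x_{k+1}=A(\boldsymbol x_k)\boldsymbol x_k+B(\boldsymbol x_k)\boldsymbol u_k+G(\boldsymbol x_k)\big(\varphi(\boldsymbol z_k)+w_k\big). \tag{1}
$$

The state is measured, $A$, $B$ and the nonzero column $G$ are known, and the premise $\boldsymbol z_k\in Z$ is a known function of the state. The scalar function $\varphi$ is unknown. The bounded sequence $w_k$ collects disturbances and model mismatch. After each step we can compute

$$
y_k=(G^TG)^{-1}G^T(\boldsymbol x_{k+1}-A\boldsymbol x_k-B\boldsymbol u_k)=\varphi(\boldsymbol z_k)+w_k. \tag{2}
$$

An *adaptation law* is any deterministic rule that maps the history $(\boldsymbol z_j,y_j)_{j<k}$ to a model $\hat\varphi_k:Z\to\mathbb R$. The model is thus formed before it is evaluated at $\boldsymbol z_k$. Memory and computation are unrestricted, so projections, dead zones, resetting and stored data are all allowed.

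**Definition 1.** Let $\Gamma\ge1$ and $\varepsilon\ge0$. A law is *$(\Gamma,\varepsilon)$-reliable* on a class $\mathcal F$ if, for every $\varphi\in\mathcal F$, every premise sequence and every bounded disturbance,

$$
\limsup_{k\to\infty}|\hat\varphi_k(\boldsymbol z_k)-\varphi(\boldsymbol z_k)|\le\Gamma\limsup_{k\to\infty}|w_k|+\varepsilon. \tag{3}
$$

*Remark.* Inequality (3) is an asymptotic gain property [18]. The upper limit on its right side expresses forgetting: finitely many outliers, or data from an earlier plant, must not affect the ultimate error. It holds whenever an ultimate bound $\Gamma\sup|w_k|+\varepsilon$ is valid from every starting time and every reachable estimator state. Our lower bounds rely on this requirement.

The *order* of a law is the least $N$ such that, for each finite premise history, the models produced by all possible measurements span a space of dimension at most $N$. A TS model with $N$ consequent parameters has order at most $N$, even if its membership functions evolve arbitrarily with the premises. A law is *linear* if, for each premise history, $\hat\varphi_k$ is linear in $(y_0,\dots,y_{k-1})$.

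Three classes of unknown functions will be used:

- $\mathcal F_{\rm aff}$ contains the affine functions with all coefficients in $[-1,1]$.
- $\mathcal F_{\rm TS}$ contains the functions $\sum_{i=1}^r\theta_ih_i$ with $|\theta_i|\le1$. Here $h_i$ are the product triangular membership functions of a uniform grid on $Z$, with at least two nodes per axis.
- $\mathcal F_\beta$, for an integer $\beta\ge2$, contains the $C^\beta$ functions whose partial derivatives of orders $0,\dots,\beta$ are bounded by one.

All three contain the *ramps* $\boldsymbol v^T(\boldsymbol z-\boldsymbol a)/\sqrt d$, with $\boldsymbol a\in Z$ and $\|\boldsymbol v\|\le1$. The zero function is a ramp.

## 3. Limits of Model Estimation

### 3.1. Fixed Rule Bases

We first show that a reliable law must be able to produce a model that is steep between two given points while being small everywhere.

**Lemma 1.** *Let a law be $(\Gamma,\varepsilon)$-reliable on the ramps, and let $\boldsymbol a,\boldsymbol b\in Z$ satisfy $\|\boldsymbol b-\boldsymbol a\|>4\sqrt d\,\varepsilon$. Then, for some history, the law produces a bounded model $f$ with*

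$$
f(\boldsymbol b)-f(\boldsymbol a)\ge\frac{2}{5\Gamma}\|f\|>0. \tag{4}
$$

*Proof.* Put $\varepsilon_1=\|\boldsymbol b-\boldsymbol a\|/(4\sqrt d)>\varepsilon$. Let $\varphi_1$ be a ramp with $\varphi_1(\boldsymbol a)=0$ and $\varphi_1(\boldsymbol b)=4\varepsilon_1$. Return the measurement $4\varepsilon_1$ whenever the premise is $\boldsymbol b$, and zero otherwise. Choose the premises as follows.

1. If $|\hat\varphi_k|>(4\Gamma+1)\varepsilon_1$ at some point, take that point as $\boldsymbol z_k$.
2. Otherwise, if $|\hat\varphi_k-\varphi_1|>\varepsilon_1$ at $\boldsymbol a$ or $\boldsymbol b$, take that point.
3. Otherwise, stop.

The data are consistent with $\varphi=0$ and $|w_k|\le4\varepsilon_1$. By (3), case 1 therefore occurs only finitely often.

If case 2 then continued forever, the data would be consistent with $\varphi=\varphi_1$ and an eventually zero disturbance, while the error stayed above $\varepsilon_1$. This contradicts (3).

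Hence the process stops. The final model satisfies $f(\boldsymbol b)-f(\boldsymbol a)\ge2\varepsilon_1$ and $\|f\|\le5\Gamma\varepsilon_1$. ∎

We now bound the steepness available in the usual rule bases.

*Piecewise polynomial models.* Suppose that $Z$ is the union of $N$ fixed convex cells, and that every model is a polynomial of total degree at most $s\ge1$ in the interior of each cell. This covers triangular, trapezoidal, spline and simplicial partitions of unity with polynomial consequents.

Some cell has volume at least $1/N$, so its interior contains a segment of any length $\ell<N^{-1/d}$. Let $\boldsymbol a$ be the midpoint of this segment, and let $\boldsymbol b$ lie on it at distance $t\le\ell/2$. Bernstein's inequality for a polynomial $P$ of degree at most $s$ is $|P'(x)|\le s\max_{[-1,1]}|P|/\sqrt{1-x^2}$. It gives

$$
|f(\boldsymbol b)-f(\boldsymbol a)|\le s\|f\|\arcsin(2t/\ell)\le\frac{\pi st}{\ell}\|f\|.
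$$

Any $t$ with $4\sqrt d\,\varepsilon<t<2\ell/(5\pi s\Gamma)$ would contradict (4). Letting $\ell$ tend to $N^{-1/d}$, we obtain

$$
\varepsilon\ge\frac{N^{-1/d}}{10\pi\sqrt d\,s\,\Gamma}. \tag{5}
$$

*Uniform Gaussian grids.* Consider $N=n^d$ normalized product Gaussian rules with constant consequents, spacing $\Delta=1/(n-1)$ and standard deviation $\kappa\Delta$. On the first axis, every model has the form

$$
f(t)=\frac{\sum_{i=1}^n\theta_i\bar h_i(t)}{\sum_{i=1}^n\bar h_i(t)},\qquad \bar h_i(t)=e^{-(t-t_i)^2/(2\kappa^2\Delta^2)},\qquad t_i=(i-1)\Delta.
$$

Let $C\ge1$ denote constants that depend only on $\kappa$. On $[0,1]$ the denominator lies between $1/C$ and $C$, and $\sum_i|\bar h_i'|\le Cn$. Hence $|f'|\le Cn\|\boldsymbol\theta\|_\infty$.

It remains to bound $\boldsymbol\theta$ by $f$. The matrix $\Phi=(\bar h_j(t_i))$ is a Toeplitz section with symbol $\sum_{j\in\mathbb Z}e^{-j^2/2\kappa^2}\cos j\omega$. This symbol is positive by Poisson summation, so $\Phi\ge\lambda_\kappa I$ with $\lambda_\kappa>0$ independent of $n$.

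Let $W=\operatorname{diag}(e^{-c|i-i_0|})$. The entries of $W\Phi W^{-1}-\Phi$ are bounded by $\Phi_{ij}(e^{c|i-j|}-1)$. For small $c=c(\kappa)>0$, its absolute row and column sums, and hence its norm, are at most $\lambda_\kappa/2$. Therefore

$$
|\theta_{i_0}|\le\|W\boldsymbol\theta\|\le\frac{2}{\lambda_\kappa}\|W\Phi\boldsymbol\theta\|\le C\|\Phi\boldsymbol\theta\|_\infty\le C\|f\|.
$$

Thus $|f'|\le Cn\|f\|$, and Lemma 1 gives, for some $c_\kappa>0$,

$$
\varepsilon\ge\frac{c_\kappa N^{-1/d}}{\sqrt d\,\Gamma}. \tag{6}
$$

*Arbitrary Gaussian rules.* Now take $N$ normalized Gaussian rules with constant consequents and any fixed centers and covariances. A linear combination of $N$ univariate Gaussians changes sign at most $2(N-1)$ times. This is proved in [19] for distinct variances, and the general case follows by perturbation.

On the first axis, $f-c$ therefore has at most $2(N-1)$ sign changes for every constant $c$. For almost every $c$, all its zeros are sign changes. Integrating their number over $c$ shows that the total variation of $f$ on $[0,1]$ is at most $4N\max_{[0,1]}|f|$.

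The restrictions of the models to this axis lie in a space of dimension at most $N$. Choose interpolation points $t_i$ that maximize the modulus of its collocation determinant. By Cramer's rule, the cardinal functions $f_i$ satisfy $|f_i|\le1$, and $f=\sum_if(t_i)f_i$.

Divide $[0,1]$ into $M$ equal intervals with $1/M>4\sqrt d\,\varepsilon$. By (4), each interval $[a,b]$ satisfies $\sum_i|f_i(b)-f_i(a)|\ge2/(5\Gamma)$. Summing over the intervals gives $M\le10\Gamma N^2$. The choice $M=\lfloor10\Gamma N^2\rfloor+1$ must therefore have $1/M\le4\sqrt d\,\varepsilon$, so

$$
\varepsilon\ge\frac{1}{44\sqrt d\,\Gamma N^2}. \tag{7}
$$

*Local RLS.* With $h_{ik}=h_i(\boldsymbol z_k)$, $\alpha\in(0,1)$ and $p_{i0}>0$, the law of [1] is

$$
p_{i(k+1)}^{-1}=(1-\alpha h_{ik})p_{ik}^{-1}+h_{ik},\qquad
\hat\theta_{i(k+1)}=\hat\theta_{ik}+p_{i(k+1)}h_{ik}(y_k-\hat\theta_{ik}), \tag{8}
$$

and $\hat\varphi_k=\sum_i\hat\theta_{ik}h_i$. Take a uniform triangular grid with nodes $\boldsymbol o_i$ and spacing $\Delta$. Let $\varphi$ be $L$-Lipschitz for the maximum norm, and put $\delta=\limsup|w_k|$.

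The covariance stays between $p_{i0}$ and $\alpha$, and $p_{i(k+1)}h_{ik}\le1$. Each update is thus a convex combination of $\hat\theta_{ik}$ and $y_k$, with weight at least $\min\{p_{i0},\alpha\}h_{ik}$ on $y_k$. Moreover, $|y_k-\varphi(\boldsymbol o_i)|\le|w_k|+L\Delta$ whenever $h_{ik}>0$.

If $\sum_kh_{ik}=\infty$, it follows that $\limsup|\hat\theta_{ik}-\varphi(\boldsymbol o_i)|\le\delta+L\Delta$. Otherwise $h_{ik}\to0$ while $\hat\theta_{ik}$ stays bounded, so the contribution of rule $i$ to the error vanishes. The ultimate error is therefore at most $\delta+2L\Delta$.

The following theorem collects these results.

**Theorem 1.** *Suppose that a law on a fixed rule base is $(\Gamma,\varepsilon)$-reliable on the ramps. Then:*

1. *Inequality (5) holds for piecewise polynomial models of degree at most $s$ on $N$ convex cells.*
2. *Inequality (6) holds for uniform Gaussian grids with $N$ rules, relative width $\kappa$ and constant consequents.*
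3. *Inequality (7) holds for any $N$ Gaussian rules with constant consequents.*

*Conversely, on a uniform triangular grid, the local RLS law (8) is $(1,2L\Delta)$-reliable on the $L$-Lipschitz functions. It therefore attains the rate $N^{-1/d}$.*

*Remark.* A triangular grid represents every ramp exactly, so the floor (5) is not an approximation error. The proof also needs no time-varying noise, since the measurements in Lemma 1 are a fixed function of the premise.

### 3.2. Arbitrary Model Structures

We now let the structure of the model change, under the following assumption.

**Assumption 1 (Richness).** There are $R>0$ and points $\boldsymbol\zeta_i(t)\in Z$, for $1\le i\le q$ and $0<t\le1$, with the following property. For every $\boldsymbol\omega\in\{-1,1\}^q$, some $\varphi_{\boldsymbol\omega}\in\mathcal F$ satisfies $\varphi_{\boldsymbol\omega}(\boldsymbol\zeta_i(t))=R\omega_it$ for all $i$ and $t$.

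The two functions $\pm z$ on $[0,1]$ already satisfy this assumption, with $q=R=1$. We also allow a nondecreasing gain $\gamma:[0,\infty)\to[0,\infty)$ and replace (3) by

$$
\limsup_k|\hat\varphi_k(\boldsymbol z_k)-\varphi(\boldsymbol z_k)|\le\gamma\big(\limsup_k|w_k|\big). \tag{9}
$$

**Lemma 2.** *Under Assumption 1, let a law satisfy (9) on $\mathcal F$. Let $1\ge t_1>\dots>t_J>t_{J+1}=0$ satisfy $\gamma(2Rt_{j+1})<Rt_j$ for $1\le j\le J$. Then there is one finite premise history for which, as the measurements vary, the model takes every strict sign pattern on the $qJ$ points $\boldsymbol\zeta_i(t_j)$.*

*Proof.* The points are distinct by Assumption 1. For each sign array $\Omega=(\omega_{ij})$, run a copy of the law that receives $R\omega_{ij}t_j$ whenever the premise is $\boldsymbol\zeta_i(t_j)$. All copies see the same premises.

If at time $k$ some copy and some point satisfy $\omega_{ij}\hat\varphi_k^\Omega(\boldsymbol\zeta_i(t_j))\le0$, take that point as $\boldsymbol z_k$. Otherwise stop, in which case the claim holds.

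Suppose that the process never stops. Let $j$ be the smallest scale index chosen infinitely often. Some copy $\Omega$ is responsible for infinitely many of the choices at this scale. Regard its data as measurements of $\varphi_{\boldsymbol\omega}$, where $\boldsymbol\omega$ is column $j$ of $\Omega$.

Eventually only scales $l\ge j$ are visited. The disturbance is zero at scale $j$ and at most $2Rt_{j+1}$ in modulus at scales $l>j$. The error, however, is at least $Rt_j$ infinitely often. This contradicts (9). ∎

**Theorem 2.** *Let Assumption 1 hold.*

1. *If $0<\varepsilon<R/2$, every $(\Gamma,\varepsilon)$-reliable law has order*
$$
N\ge q\left\lceil\frac{\log(R/2\varepsilon)}{\log(4\Gamma)}\right\rceil. \tag{10}
$$
2. *If $\gamma(\delta)\to0$ as $\delta\to0$, no law of finite order satisfies (9). Neither does any law $\hat\varphi_k(\boldsymbol z)=H(\boldsymbol\chi_k,\boldsymbol z)$ in which $\boldsymbol\chi_k$ has fixed finite dimension and $H$ is a fixed finite expression in arithmetic operations, exponentials, logarithms and comparisons. The update of $\boldsymbol\chi_k$ may be arbitrary.*

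*Proof.* For part 1, let $J$ be the ceiling in (10) and put $t_j=(4\Gamma)^{1-j}$ for $j\le J$. Then $Rt_j>2\varepsilon$, so $2\Gamma Rt_{j+1}+\varepsilon<Rt_j$ and Lemma 2 applies. A subspace of $\mathbb R^{qJ}$ that meets every open orthant has no nonzero orthogonal vector. Hence $N\ge qJ$.

For part 2, suitable $t_j$ can be chosen successively for every $J$. This excludes finite order. It also shows that the sets $\{\boldsymbol z:H(\boldsymbol\chi,\boldsymbol z)>0\}$ would have infinite Vapnik–Chervonenkis dimension. However, the real field with exponentiation is o-minimal [20], and every definable family in an o-minimal structure has finite Vapnik–Chervonenkis dimension [21]. ∎

*Remark.* Lemma 2 also constrains antecedents that depend on the measurements. On $\mathcal F_{\rm aff}$, the alternating pattern forces one model to change sign $J-1$ times along an axis. By [19], an evolving Gaussian model with constant consequents then needs at least $(J+1)/2$ rules, however its centers and widths are chosen.

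### 3.3. Linear Estimators

An RLS law started from a zero estimate is linear whenever its forgetting depends only on time and on the regressors. For linear laws the optimal order can be found exactly.

Say that $\boldsymbol z$ is *covered* by a finite set $\mathcal S\subset Z$ if

$$
|v(\boldsymbol z)|\le\Gamma\max_{\boldsymbol\zeta\in\mathcal S}|v(\boldsymbol\zeta)|+\varepsilon\qquad\text{for all }v\in\mathcal F. \tag{11}
$$

Let $D(\mathcal F,\Gamma,\varepsilon)$ be the supremum of the lengths of the sequences in $Z$ in which no point is covered by the points that follow it.

**Theorem 3.** *Let $\mathcal F=-\mathcal F$ be a nonempty convex set of continuous functions on $Z$. The least order of a linear law that is $(\Gamma,\varepsilon)$-reliable on $\mathcal F$ is exactly $D(\mathcal F,\Gamma,\varepsilon)$.*

*Proof. Lower bound.* Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n$ be such a sequence. Its points are distinct because $\Gamma\ge1$. By symmetry, there are $v_j\in\mathcal F$ with

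$$
2\tau_j:=v_j(\boldsymbol\zeta_j)-\Gamma\max_{l>j}|v_j(\boldsymbol\zeta_l)|-\varepsilon>0.
$$

Run $n$ copies of the law on common premises. Copy $j$ receives $v_j(\boldsymbol\zeta_j)$ at $\boldsymbol\zeta_j$ and zero elsewhere. Let $E_{jl}$ be the value of its current model at $\boldsymbol\zeta_l$. Put $C=\Gamma\max_jv_j(\boldsymbol\zeta_j)+\varepsilon+1$, fix $\tau_0>0$, and consider the conditions

$$
\text{(i) }|E_{jl}|\le C,\qquad\text{(ii) }E_{jj}\ge\tau_j,\qquad\text{(iii) }|E_{jl}|\le\tau_0\ \text{ for }l>j.
$$

As long as some entry $E_{jl}$ violates a condition, take $\boldsymbol z_k=\boldsymbol\zeta_l$. Suppose that this continues forever, and let $l$ be the smallest index chosen infinitely often. One copy $j$ and one condition cause infinitely many of these choices. Each possibility contradicts (3):

- For (i), take $\varphi=0$, so that $|w_k|\le v_j(\boldsymbol\zeta_j)$.
- For (ii), we have $j=l$ and take $\varphi=v_l$. The disturbance is eventually at most $\max_{i>l}|v_l(\boldsymbol\zeta_i)|$, while the error exceeds $v_l(\boldsymbol\zeta_l)-\tau_l$ infinitely often.
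- For (iii), we have $j<l$, so the measurements of copy $j$ are eventually zero. Multiply them by a constant larger than $\varepsilon/\tau_0$, use linearity, and take $\varphi=0$.

Thus all the conditions hold at some time. At that time $\det E\ge\prod_{j=1}^n\tau_j-n!\,C^{n-1}\tau_0$, which is positive for small $\tau_0$. The $n$ models are linearly independent, so the order is at least $n$.

*Upper bound.* Suppose that (11) holds. Apply the minimax theorem to the bilinear function $v(\boldsymbol z)-\sum_{\boldsymbol\zeta}c_{\boldsymbol\zeta}v(\boldsymbol\zeta)$, over the convex set $\mathcal F$ and the compact ball $\|\boldsymbol c\|_1\le\Gamma$. Together with symmetry, it yields coefficients such that

$$
\|\boldsymbol c\|_1\le\Gamma,\qquad\Big|v(\boldsymbol z)-\sum_{\boldsymbol\zeta\in\mathcal S}c_{\boldsymbol\zeta}v(\boldsymbol\zeta)\Big|\le\varepsilon\quad\text{for all }v\in\mathcal F. \tag{12}
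$$

This is the usual duality step of optimal recovery [22].

At time $k\ge1$, scan $j=k-1,\dots,0$, and keep sample $j$ if $\boldsymbol z_j$ is not covered by the premises already kept. At most $D$ samples are kept. Every $\boldsymbol z_j$ is covered by the kept premises with indices at least $j$. By (12), there is a combination $\tilde y_j$ of their measurements, with coefficients depending only on the premises, such that

$$
|\tilde y_j-\varphi(\boldsymbol z_j)|\le\Gamma\sup_{l\ge j}|w_l|+\varepsilon.
$$

Set $\hat\varphi_0=0$ and $\hat\varphi_k(\boldsymbol z)=\tilde y_j$, where $j<k$ is the least minimizer of $\|\boldsymbol z-\boldsymbol z_j\|+1/(j+1)$. This law is linear and has order at most $D$.

Fix $T$ and $\tau>0$. Since $Z$ is compact, only finitely many $\boldsymbol z_k$ are farther than $\tau$ from all of $\boldsymbol z_T,\dots,\boldsymbol z_{k-1}$. The minimum at $\boldsymbol z=\boldsymbol z_k$ therefore tends to zero. The selected index thus tends to infinity, and the distance from its premise to $\boldsymbol z_k$ tends to zero. Uniform continuity of $\varphi$ gives (3). ∎

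The law in this proof rereads the whole history. The next section gives a recursive law with bounded storage.

## 4. Evolving Local Model Estimation

Take $r$ base rules whose membership functions $h_i\ge0$ sum to one, and write $Z_i=\{\boldsymbol z:h_i(\boldsymbol z)>0\}$. Each base rule has a regressor $\boldsymbol\psi_i(\boldsymbol z)\in\mathbb R^m$ with $\|\boldsymbol\psi_i\|\le1$ on $Z_i$.

**Assumption 2 (Local approximation).** There are vectors $\boldsymbol\theta_i$ with $\|\boldsymbol\theta_i\|_\infty\le\bar\theta$ such that $|\varphi-\boldsymbol\theta_i^T\boldsymbol\psi_i|\le\varepsilon_0$ on $Z_i$.

The design parameters are $g\ge2$ and $\sigma\in(0,1)$. Define

$$
\Gamma=2gm,\qquad\bar\rho=\left\lfloor\frac{m\log(1/\sigma)}{\log g}\right\rfloor,\qquad\varepsilon=\varepsilon_0+\Gamma\max\{\varepsilon_0,\sigma\bar\theta\}. \tag{13}
$$

Each base rule holds a list of *subrules*, indexed by $\ell$ from the youngest to the oldest. A subrule is a triple $(S,\boldsymbol\xi,\rho)$. The columns of $S\in\mathbb R^{m\times m}$ store regressors, $\boldsymbol\xi\in\mathbb R^m$ stores the corresponding measurements, and $\rho$ is a counter. The *blank* subrule is $(\sigma I,\boldsymbol0,0)$, and each list starts with one blank subrule.

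The coordinates and the trapezoidal activation of a subrule of base rule $i$ are

$$
\boldsymbol c(\boldsymbol z)=S^{-1}\boldsymbol\psi_i(\boldsymbol z),\qquad a(\boldsymbol z)=\min\big\{1,\,[2-\|\boldsymbol c(\boldsymbol z)\|_\infty/g]_+\big\}.
$$

The TS model gives priority to younger subrules:

$$
\hat\varphi_k(\boldsymbol z)=\sum_{i=1}^rh_i(\boldsymbol z)\sum_\ell\Big(a_{i\ell}(\boldsymbol z)\prod_{j<\ell}\big(1-a_{ij}(\boldsymbol z)\big)\Big)\boldsymbol\xi_{i\ell}^T\boldsymbol c_{i\ell}(\boldsymbol z). \tag{14}
$$

Any remaining weight goes to a default rule with zero consequent. When $y_k$ arrives, only the lists with $h_i(\boldsymbol z_k)>0$ are updated, in three steps.

1. **Exchange.** In every subrule with $\|\boldsymbol c(\boldsymbol z_k)\|_\infty>g$, choose the first coordinate of largest modulus. Replace that column of $S$ by $\boldsymbol\psi_i(\boldsymbol z_k)$ and that entry of $\boldsymbol\xi$ by $y_k$. Increase $\rho$ by one.
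2. **Create.** Add a blank subrule as the youngest.
3. **Prune.** Delete every subrule for which some younger subrule has an equal or larger counter.

We first bound the size of the model. By Cramer's rule, an exchange multiplies $|\det S|$ by more than $g$. All columns have norm at most one, so Hadamard's inequality gives

$$
\sigma^mg^\rho\le|\det S|\le1.
$$

Hence $S$ remains invertible and $\rho\le\bar\rho$. After pruning, the counters in a list are distinct, so the list has at most $\bar\rho+1$ subrules. One of them is blank.

All structural decisions depend only on the premises. The law is therefore linear, with order at most $rm\bar\rho$. A subrule with positive activation has $\|\boldsymbol c\|_1\le\Gamma$, which gives

$$
\|\hat\varphi_k\|\le\Gamma\max_{j<k}|y_j|. \tag{15}
$$

We next show how old data lose their influence. Fix any time $T$ and a base rule $i$. Just before sample $T$ is processed, the youngest subrule in its list is blank. Call this subrule, and all those created later, *fresh*. Fresh subrules store only samples with indices at least $T$, and they are younger than all the others.

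Let $\rho^*$ be the largest counter of a fresh subrule. It never decreases, because the youngest fresh subrule that attains it survives pruning.

Call $k\ge T$ *exceptional* for rule $i$ if $\boldsymbol z_k\in Z_i$ and every fresh subrule has $\|\boldsymbol c(\boldsymbol z_k)\|_\infty>g$. At such a time every fresh counter increases, and so does $\rho^*$. There are consequently at most $\bar\rho$ exceptional times for each base rule.

Suppose now that $\boldsymbol z_k\in Z_i$ and $k\ge T$ is not exceptional for rule $i$. Some fresh subrule then has activation one. The weights of this list in (14) sum to one, and they are carried only by fresh subrules with $\|\boldsymbol c\|_1\le\Gamma$. For each such subrule,

$$
\boldsymbol\xi^T\boldsymbol c-\boldsymbol\theta_i^T\boldsymbol\psi_i=(\boldsymbol\xi-S^T\boldsymbol\theta_i)^T\boldsymbol c.
$$

An entry of $\boldsymbol\xi-S^T\boldsymbol\theta_i$ that has never been exchanged has modulus at most $\sigma\bar\theta$. Every other entry has modulus at most $|w_j|+\varepsilon_0$ for some $T\le j<k$. Adding the approximation error at $\boldsymbol z_k$ and taking convex combinations, we obtain

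$$
|\hat\varphi_k(\boldsymbol z_k)-\varphi(\boldsymbol z_k)|\le\Gamma\max_{T\le j<k}|w_j|+\varepsilon \tag{16}
$$

whenever $k\ge T$ is exceptional for no base rule. These steps prove the following theorem.

**Theorem 4.** *The evolving law uses at most $r(\bar\rho+1)$ subrules and satisfies (15). Under Assumption 2, for every premise sequence and every $T$, inequality (16) holds at all but at most $r\bar\rho$ times $k\ge T$, whatever data were received before $T$. In particular, the law is $(\Gamma,\varepsilon)$-reliable on the functions satisfying Assumption 2, with the constants in (13).*

The law knows neither $T$ nor the disturbance level. We can now compare the two kinds of rule base.

Let $N_{\rm fix}$ be the least number of rules in a fixed triangular grid that admits a $(\Gamma,\varepsilon)$-reliable law. Arbitrary knots and polynomial consequents of a given bounded degree are allowed. Let $N_{\rm ev}$ be the least order of any $(\Gamma,\varepsilon)$-reliable law.

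**Theorem 5.** *For each class below, let $\Gamma\ge4m$. As $\varepsilon\to0$ with the other parameters fixed, the following estimates hold.*

| Class | $m$ | $N_{\rm fix}$ | $N_{\rm ev}$ |
|---|---|---|---|
| $\mathcal F_{\rm aff}$ | $d+1$ | $\asymp\varepsilon^{-d}$ | $\asymp1+\log(1/\varepsilon)/\log\Gamma$ |
| $\mathcal F_{\rm TS}$ | $3^d$ | $\asymp\varepsilon^{-d}$ | $\asymp r\big(1+\log(1/\varepsilon)/\log\Gamma\big)$ |
| $\mathcal F_\beta$ | $\binom{d+\beta-1}{d}$ | $\asymp\varepsilon^{-d}$ | $\varepsilon^{-d/\beta}\lesssim N_{\rm ev}\lesssim\varepsilon^{-d/\beta}\log(1/\varepsilon)$ |

*The first two estimates of $N_{\rm ev}$ hold for all $0<\varepsilon\le1/4$, with constants depending only on $d$. All upper bounds on $N_{\rm ev}$ also bound the number of rules and the number of stored scalars of the law (14).*

*Proof.* Each class contains the ramps and has a common Lipschitz constant. A triangular grid has no more cells than rules. Theorem 1 therefore gives the estimates of $N_{\rm fix}$.

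For the lower bounds on $N_{\rm ev}$, we verify Assumption 1 and apply (10).

- For $\mathcal F_{\rm aff}$, take $\boldsymbol\zeta_i(t)=t\boldsymbol\iota_i$ and $\varphi_{\boldsymbol\omega}=\boldsymbol\omega^T\boldsymbol z$. Then $q=d$ and $R=1$.
- For $\mathcal F_{\rm TS}$, color the nodes like a chessboard. Assign the signs to the nodes of a largest color class, and zero to the others. Let $\boldsymbol\zeta_i(t)$ run along an edge from a neighboring node to signed node $i$. Then $q\ge r/2$ and $R=1$.
- For $\mathcal F_\beta$, fix a nonnegative bump in $\mathcal F_\beta$ with height $c_0>0$ and support in the interior of $Z$. Place signed copies in the $n^d$ cubes of side $1/n$, with heights scaled by $n^{-\beta}$. The intermediate value theorem gives Assumption 1 with $q=n^d$ and $R=c_0n^{-\beta}$. Take $n=\lfloor(c_0/3\varepsilon)^{1/\beta}\rfloor$.

In the first two cases, the ceiling in (10) is at least $\max\{1,\log(1/\varepsilon)/(4\log\Gamma)\}$.

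For the upper bounds, apply Theorem 4 with $g=\Gamma/(2m)$. Then $\log g\asymp\log\Gamma$, with constants depending only on $m$.

- For $\mathcal F_{\rm aff}$, use one base rule and $\boldsymbol\psi=(1,\boldsymbol z^T)^T/\sqrt m$. Here $\varepsilon_0=0$ and $\bar\theta=\sqrt m$. Take $\sigma=\varepsilon/(\Gamma\sqrt m)$.
- For $\mathcal F_{\rm TS}$, use the given grid. Let $\boldsymbol\psi_i$ list the membership functions that are not identically zero on $Z_i$, padded with zeros. Here $\varepsilon_0=0$ and $\bar\theta=1$. Take $\sigma=\varepsilon/\Gamma$.
- For $\mathcal F_\beta$, use a triangular grid with spacing $\Delta$. Let $\boldsymbol\psi_i$ list the monomials in $\boldsymbol z-\boldsymbol o_i$ of degree below $\beta$, divided by $\sqrt m$. Taylor's theorem gives $\bar\theta=\sqrt m$ and $\varepsilon_0=(d\Delta)^\beta/\beta!$. Choose $\Delta\asymp\varepsilon^{1/\beta}$ and $\sigma\asymp\varepsilon$ so that $\varepsilon_0$ and $\sigma\bar\theta$ are at most $\varepsilon/(\Gamma+1)$.

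In each case, the law stores $O(m^2r(\bar\rho+1))$ scalars, which is of the stated size. ∎

## 5. LMI Controller Synthesis

We return to system (1), in the matched setting of [1].

**Assumption 3 (Matched TS plant).** There is a known $F$ with $G(\boldsymbol x)=B(\boldsymbol x)F(\boldsymbol x)$. In addition, $[A\ B\ G](\boldsymbol x)=\sum_i\mu_i(\boldsymbol x)[A_i\ B_i\ G_i]$, where the known weights $\mu_i\ge0$ sum to one.

Given a command $\boldsymbol u_k^d$, define the reference $\boldsymbol x_{k+1}^d=A(\boldsymbol x_k)\boldsymbol x_k^d+B(\boldsymbol x_k)\boldsymbol u_k^d$ and the error $\tilde{\boldsymbol x}_k=\boldsymbol x_k-\boldsymbol x_k^d$. Regulation is the case of zero command and zero reference. The control law

$$
\boldsymbol u_k=\boldsymbol u_k^d+K(\boldsymbol x_k)\tilde{\boldsymbol x}_k-F(\boldsymbol x_k)\hat\varphi_k(\boldsymbol z_k) \tag{17}
$$

gives $\tilde{\boldsymbol x}_{k+1}=(A+BK)\tilde{\boldsymbol x}_k+Ge_k$, with $e_k=y_k-\hat\varphi_k(\boldsymbol z_k)$.

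For $\lambda,\nu>0$ and $\eta\in(0,1)$, we require, for all $i,j,\ell$,

$$
0<P_i\le\lambda^{-1}I,\qquad Q_{ij\ell}+Q_{ji\ell}\le0, \tag{18}
$$

where

$$
Q_{ij\ell}=\begin{bmatrix}-(1-\eta)(M+M^T-P_i)&*&*\\A_iM+B_i\bar K_j&-P_\ell&*\\0&G_i^T&-\nu\end{bmatrix}.
$$

These are the conditions of [1, Theorem 2], with their $\nu/(r+1)$ renamed $\nu$. In this form they do not involve the size of the approximator.

The first block gives $M+M^T>0$, so $M$ is invertible. Put $K=\sum_j\mu_j\bar K_jM^{-1}$, $P=\sum_i\mu_iP_i$ and $V_k=\tilde{\boldsymbol x}_k^TP(\boldsymbol x_k)^{-1}\tilde{\boldsymbol x}_k$.

Sum the matrices $Q_{ij\ell}$ with weights $\mu_i(\boldsymbol x_k)\mu_j(\boldsymbol x_k)\mu_\ell(\boldsymbol x_{k+1})$, and use $M^TP^{-1}M\ge M+M^T-P$. A congruence with $\operatorname{diag}(M^{-1},I,1)$ and a Schur complement then give

$$
V_k\ge\lambda\|\tilde{\boldsymbol x}_k\|^2,\qquad V_{k+1}\le(1-\eta)V_k+\nu e_k^2.
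$$

Now use the evolving law. By (15), $|e_k|\le\bar e:=(\Gamma+1)\sup_j|y_j|<\infty$, so $V_k\le\max\{V_0,\nu\bar e^2/\eta\}$.

Fix $T$ and put $b_T=(\Gamma+1)\sup_{k\ge T}|w_k|+\varepsilon$. By Theorem 4, $|e_k|\le b_T$ for all $k\ge T$ outside a set $\mathcal E$ of at most $r\bar\rho$ times. The excess $W_k=[V_k-\nu b_T^2/\eta]_+$ thus satisfies

$$
W_{k+1}\le(1-\eta)W_k+\nu\bar e^2\mathbf 1_{\{k\in\mathcal E\}}.
$$

Summation gives

$$
\sum_{k\ge T}\Big[\|\tilde{\boldsymbol x}_k\|^2-\frac{\nu b_T^2}{\eta\lambda}\Big]_+\le\frac{V_T+\nu\bar e^2r\bar\rho}{\eta\lambda}. \tag{19}
$$

The summands tend to zero. Letting $T\to\infty$, we obtain

$$
\limsup_k\|\tilde{\boldsymbol x}_k\|\le\sqrt{\frac{\nu}{\eta\lambda}}\Big((\Gamma+1)\limsup_k|w_k|+\varepsilon\Big). \tag{20}
$$

For a converse, consider the plant in $\mathbb R^d$

$$
\boldsymbol x_{k+1}=\boldsymbol u_k+\boldsymbol\iota_1\big(\varphi(\boldsymbol x_k)+w_k\big), \tag{21}
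$$

with $\boldsymbol z_k=\boldsymbol x_k$, the controller (17) with $K=0$, and any adaptation law. Here $\tilde{\boldsymbol x}_{k+1}=\boldsymbol\iota_1e_k$. Starting from $\boldsymbol x_0=\boldsymbol z_0$, any prescribed premise sequence is realized by the command $\boldsymbol u_k^d=\boldsymbol z_{k+1}-\boldsymbol\iota_1e_k$. The estimation error is at most $\|\tilde{\boldsymbol x}_{k+1}\|+|w_k|$, so a tracking bound implies reliability. We have shown the following.

**Theorem 6.** *Let Assumptions 2 and 3 hold, and let (18) be feasible. For every command and every bounded disturbance, the controller (17) with the evolving law has a bounded tracking error that satisfies (19) and (20).*

*Conversely, suppose that some adaptation law, used in (17) with $K=0$ on the plant (21), guarantees*

$$
\limsup_k\|\tilde{\boldsymbol x}_k\|\le\Gamma\limsup_k|w_k|+\varepsilon
$$

*for every $\varphi\in\mathcal F$, every bounded disturbance, and every initial state and command that keep the state in $Z$. Then that law is $(\Gamma+1,\varepsilon)$-reliable on $\mathcal F$, and the lower bounds of Section 3 apply to it.*

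*Remark.* The estimate (14) combines measurements with scalar weights. Theorem 4 and the first part of Theorem 6 therefore hold for vector-valued $\varphi$ and full-column-rank $G$, with norms in place of absolute values.

## 6. Numerical examples

The values below are computed from the formulas above. They are not simulation results.

### 6.1. A two-rule nonlinearity

Take $d=1$, $h_1=1-z$ and $h_2=z$, with consequents in $[-1,1]$.

A long alternation of the samples $(0,0)$ and $(0.01,0.01)$ drives global RLS with exponential forgetting toward $\hat\varphi(z)=z$. If $\varphi=0$, the disturbance is only $0.01$, yet a visit to $z=1$ produces an error close to $1$.

Local RLS has a different weakness. With $\varphi(z)=z$ and no disturbance, a long stay at $z=1/2$ drives both consequents toward $1/2$. A visit to $z=1$ then produces an error close to $1/2$. Both scenarios can be repeated indefinitely.

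For the evolving law, use one base rule, $\boldsymbol\psi=(1-z,z)^T$ and $g=2$, so that $\Gamma=8$ and $\sigma=\varepsilon/8$. Equations (5) and (13) give the following rule counts at this gain.

| $\varepsilon$ | Fixed triangular rules with constant consequents, any law | Evolving subrules |
|---|---|---|
| $2^{-20}$ | more than $4{,}100$ | at most $47$ |
| $2^{-30}$ | more than $4{,}200{,}000$ | at most $67$ |

### 6.2. A single unknown slope

Let $\mathcal F=\{\theta z:|\theta|\le1\}$ on $[0,1]$. A point $\zeta_j$ is not covered by its successors exactly when $\zeta_j>\Gamma\max_{l>j}\zeta_l+\varepsilon$. A sequence of length $n$ with this property exists exactly when $\varepsilon(1+\Gamma+\dots+\Gamma^{n-1})<1$.

By Theorem 3, the best precision of a linear estimator with order at most $N$ and gain $\Gamma$ is

$$
\varepsilon=\frac{1}{1+\Gamma+\dots+\Gamma^N}.
$$

A linear RLS law for the single parameter $\theta$ can therefore do no better than $1/(1+\Gamma)$, whatever its forgetting scheme. Each additional model parameter improves the precision by a factor of at least $\Gamma$, although the plant still has only one unknown.

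## 7. Conclusion and future works

When old data must be forgotten and excitation cannot be assumed, approximation theory does not by itself determine the size of an adaptive fuzzy model. On standard fixed grids, a finite ultimate noise gain limits every adaptation law to first-order accuracy, which local RLS already attains. Evolving rules remove this limit. The saving is exponential for affine and TS functions, and for matched plants the feedback gains can still be designed offline.

Several questions remain. The bounds for smooth functions differ by a logarithmic factor. The evolving law has gain at least $4m$, compared with one for local RLS, and it does not average random noise. It would be useful to know whether the exact order in Theorem 3 can be reached recursively. Finally, the closed-loop lower bounds concern arbitrary commands and say nothing about regulation to a single point. Mismatched nonlinearities and output feedback have not been treated.
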